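# Generalized Linear Models with 1-Bit Measurements: Nonsingular Fisher Information Guarantees Identifiability Only in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a positive definite Fisher information matrix guarantees that a generalized linear model (GLM) with unknown dispersion or shape can be identified from 1-bit measurements. Among all smooth exponential families and all analytic links, this holds for every design if and only if the model is the Gaussian linear model. That is also the only model whose log-likelihood can always be made concave by a change of parameters. For every non-Gaussian family, every link and every $N$, we construct designs under which $N$ parameter vectors have positive definite information and give the bits the same law. The likelihood then eventually has at least $N$ global maximizers, and this persists under small perturbations of the design. The proof continues the nuisance parameter to a compact Riemann surface and studies the poles of a differential equation there. Gamma regression and a dispersed Poisson model serve as examples.

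**Keywords:** 1-bit measurements, censored data, exponential family, Fisher information, identifiability, maximum likelihood, characterization of the Gaussian distribution.

## 1. Introduction

Many measurements record only whether a signal lies below a known threshold. Examples are a comparator in a receiver, a binary photon detector, and a single inspection in a lifetime study. The noise level or the shape of the distribution is often unknown and must be estimated from the same bits as the regression coefficients.

Shah, Cardone, Rush and Dytso [1] treat this problem for GLMs built on a multiparameter exponential family. They define the maximum likelihood estimator (MLE) as a global maximizer, with ties broken at random. They state that it is consistent and asymptotically normal under two boundedness conditions and one condition on information: the normalized Fisher information matrix (FIM) has a positive definite limit.

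The FIM is local, whereas consistency requires that no distant parameter produce the same law. For uncensored GLMs the first property implies the second. The same is true of 1-bit data from a one-parameter family, because each bit probability is then monotone in the linear predictor. We ask what happens in the remaining case: *for which multiparameter GLMs does a positive definite 1-bit FIM guarantee identifiability?*

### 1.1. Relevant literature

The analysis in [1] verifies local conditions due to Bradley and Gart [2]. Rothenberg [3] related nonsingular information to local identifiability, and obtained a global statement for fully observed exponential families.

For censored data, the main global tool is concavity. Olsen [4], Pratt [5] and Burridge [6] showed that location-scale regression with Gaussian or other log-concave errors has a concave log-likelihood in suitable coordinates. Ekvall and Bottai [7] and Sablica, Hornik and Rusch [8] give general concavity and uniqueness theorems for models in which a fixed latent distribution is cut at thresholds that are affine in the parameter. These are sufficient conditions, and they do not say which GLMs admit such coordinates. A converse in fixed coordinates, for a class of categorical models, appears in [9]. Global identifiability has also been settled for particular binary models [10, 11], and Chamberlain [12] singled out the logistic law through identification in panel data.

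Ferguson [13], extending work of Dynkin, determined the exponential families that are location or scale families. Piccioni, Kołodziejek and Letac [14] characterized the Gaussian and gamma families by prescribing how a quantile depends on the natural parameter. Our Proposition 2 prescribes neither a group structure nor a functional form. Its main step reduces the problem to the situation of [13], using a balancing of poles borrowed from the Painlevé test [15].

### 1.2. Contributions and paper outline

1. Section 2 describes the model.
2. Section 3 contains the results. Proposition 2 shows that a kernel attached to the model has infinite rank unless the family is Gaussian. Theorem 1 deduces that arbitrarily many parameters can be indistinguishable. Theorem 2 answers our question and gives, to our knowledge, the first converse to the concavity results [4–8] that allows arbitrary changes of parameters.
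3. Section 4 gives an explicit unidentifiable gamma model whose limiting FIM is positive definite on the whole parameter space, and an extension to count data.

**Notation.** We write $[1:n]=\{1,\dots,n\}$, and $\Phi$ is the standard Gaussian distribution function. Variables in subscripts denote partial derivatives. Smooth means $C^\infty$, and analytic means real-analytic.

## 2. Problem Formulation

Let $d\ge2$. On an open interval $\mathcal X$, consider the densities

$$
f(x;\xi,\gamma)=h(x)\exp\big(\xi x+\gamma^TS(x)-\phi(\xi,\gamma)\big),\qquad(\xi,\gamma)\in\mathcal H. \tag{1}
$$

Here $\mathcal H\subset\mathbb R\times\mathbb R^{d-1}$ is the interior of the natural parameter space. It is convex, and we take it to be nonempty. Let $F$ be the distribution function of (1). We assume the following.

- **(A1)** The functions $h>0$ and $S$ are smooth, and $1,x,S_1,\dots,S_{d-1}$ are linearly independent on every subinterval of $\mathcal X$.
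- **(A2)** The link $g:\mathcal H\to\mathbb R$ is analytic, and $g_\xi$ has no zero.

The canonical link is $g=\xi$. Assumption (A2) also covers the usual functions of the mean, such as its logarithm.

A *design* is a list of pairs $(w_i,\tau_i)\in\mathbb R^r\times\mathcal X$, $i\in[1:n]$. The responses $X_i\sim f(\cdot\,;\xi_i,\gamma)$ are independent, with

$$
g(\xi_i,\gamma)=\alpha+w_i^T\beta. \tag{2}
$$

The unknown parameter $\theta=(\alpha,\beta,\gamma)$ has dimension $k=r+d$. It ranges over the open set $\Theta$ on which (2) can be solved for every $i$. With the canonical link, this is a special case of the model in [1].

We observe $B_i=1$ if $X_i\le\tau_i$, and $B_i=-1$ otherwise. With $P_i(\theta)=F(\tau_i;\xi_i,\gamma)$, the FIM is

$$
\mathbf J_n(\theta)=\sum_{i=1}^n\frac{\nabla P_i\,\nabla P_i^T}{P_i(1-P_i)}. \tag{3}
$$

Two distinct parameters are *aliases* if they give the same value to every $P_i$. A parameter is *identifiable* if it has no alias.

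We call the family *Gaussian* if (1) consists of all laws $\mathcal N(\mu,\sigma^2)$. In that case $\gamma$ and $\sigma$ determine each other. We speak of the *Gaussian linear model* if also $g=a(\sigma)\mu+c(\sigma)$, which includes the identity and canonical links. An increasing transformation of responses and thresholds leaves the bits unchanged, so the log-normal model, for example, counts as Gaussian.

## 3. Main Result

### 3.1. Fisher information and the predictor kernel

We have $F_\xi(\tau;\xi,\gamma)=\mathsf{Cov}(\mathbb 1\{X\le\tau\},X)<0$. Hence $(\tau,\xi,\gamma)\mapsto(\tau,F,\gamma)$ is a diffeomorphism of $\mathcal X\times\mathcal H$ onto an open set $\mathcal D$. On $\mathcal D$, define the *predictor kernel*

$$
\Lambda(\tau,p,\gamma)=g(\xi,\gamma),\qquad\text{where }F(\tau;\xi,\gamma)=p.
$$

This is the linear predictor that gives probability $p$ to the threshold $\tau$. We abbreviate $\Lambda^\gamma=\Lambda(\cdot,\cdot,\gamma)$.

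**Proposition 1.** *The matrix $\mathbf J_n(\theta)$ is positive definite if and only if the vectors $\big(1,w_i,\nabla_\gamma\Lambda(\tau_i,P_i(\theta),\gamma)\big)$ span $\mathbb R^k$.*

*Proof.* Differentiating $\Lambda(\tau_i,P_i(\theta),\gamma)=\alpha+w_i^T\beta$ gives $\Lambda_p\nabla P_i=(1,w_i,-\nabla_\gamma\Lambda)$. Since $\Lambda_p=g_\xi/F_\xi\ne0$, the claim follows from (3). ∎

A *box* is a set $U\times\mathcal G\subset\mathcal D$, where $U$ is an open rectangle of pairs $(\tau,p)$ and $\mathcal G$ is open and connected. The *rank* of $\Lambda$ on the box is the dimension of the span of the functions $\Lambda^\gamma|_U$, $\gamma\in\mathcal G$. For the Gaussian family with the identity link, $\Lambda=\tau-\sigma\Phi^{-1}(p)$ has rank two.

**Proposition 2.** *If the family is not Gaussian, there is an open interval $I_0\subset\mathcal X$ such that, for every link, $\Lambda$ has infinite rank on every box whose thresholds lie in $I_0$.*

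*Proof.* See Appendix B. ∎

### 3.2. Identifiability and the MLE

Our first theorem is proved in Appendix C.

**Theorem 1.** *Suppose that the family is not Gaussian. Fix any link and any $(\xi_0,\gamma_0)\in\mathcal H$. Then $\gamma_0$ has a neighborhood $\mathcal G$ with the following property. For every $N\ge2$ and Lebesgue almost every*

$$
(\theta_1,\dots,\theta_N)\in(\mathbb R^{N+1}\times\mathcal G)^N,
$$

*there are $k=N+d$ design points, with $r=N$ covariates, whose periodic repetition satisfies the following.*

1. *The $\theta_j$ are aliases of one another, and $\lim_n\frac1n\mathbf J_n(\theta_j)$ is positive definite for every $j$.*
2. *Almost surely under their common law, the likelihood has at least $N$ global maximizers for all large $n$, with one converging to each $\theta_j$.*
3. *After any sufficiently small perturbation of $\theta_1$ and of the $k$ design points, statements 1 and 2 remain true for suitably perturbed $\theta_2,\dots,\theta_N$.*

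Any estimator has the same distribution under all the $\theta_j$. So for small $\epsilon$ and every $n$, there is a $j$ for which it lies within $\epsilon$ of $\theta_j$ with probability at most $1/N$.

The second theorem, proved in Appendix D, answers the question of Section 1.

**Theorem 2.** *The following are equivalent.*

- *(a) For every design, each $\theta$ with positive definite $\mathbf J_n(\theta)$ is identifiable.*
- *(b) For every design, some homeomorphism of $\Theta$ onto a convex subset of $\mathbb R^k$ makes the log-likelihood concave for all data.*
- *(c) The model is the Gaussian linear model.*

*If $d=2$, it suffices to require (a) for designs with three points and one covariate.*

**Remark 1.** Take the canonical link. The designs of Theorem 1 involve finitely many design matrices and finitely many interior natural parameters, so all three conditions of [1, Theorem 1] hold at each $\theta_j$. For every non-Gaussian family (1), that theorem therefore needs an additional identifiability assumption if it is to apply to the global maximizer. The existence of a consistent root of the likelihood equations is not contradicted.

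**Remark 2.** A designer can often rule out aliases by a standard sign-change argument. Let $d=2$ and let $S$ be strictly convex or strictly concave. Suppose that the vectors $(1,w_i)$ span $\mathbb R^{r+1}$, and that two observations share their covariates but have different thresholds. At those covariates, the densities of two aliases give equal mass to three disjoint intervals. Their log-ratio thus has three zeros, which forces their values of $\gamma$ to agree. Since $F_\xi<0$, their values of $(\alpha,\beta)$ then agree too.

## 4. Examples

Theorem 1 applies, with any analytic link, to the gamma, inverse Gaussian and truncated Gaussian families, and to the beta family on the logit scale. The next two examples go beyond it in different directions.

### 4.1. Example 1: Gamma distribution

Take $h(x)=1/x$, $S(x)=\log x$ and the canonical link, so that the shape is $\gamma$ and the rate is $-\xi$. Let the thresholds be equidistributed in $[1,2]$, and set

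$$
w_i=w(\tau_i),\qquad w(\tau)=1-\frac{\log(1+\tau)}{\tau}.
$$

Under $\theta_1=(-1,0,2)$ the responses have shape 2 and rate 1, and the covariate has no effect. Under $\theta_2=(0,-1,1)$ they are exponential with rate $w_i$. In both cases,

$$
\Pr(B_i=-1)=(1+\tau_i)e^{-\tau_i}\qquad\text{for every }i.
$$

Appendix E shows that $\lim_n\frac1n\mathbf J_n(\theta)$ is nevertheless positive definite at *every* point of the convex parameter space

$$
\Theta_0=\{\theta:\gamma>0,\ \alpha+\beta w(\tau)<0\text{ for all }\tau\in[1,2]\}.
$$

Imposing the information condition everywhere therefore does not restore consistency.

### 4.2. Example 2: Dispersed Poisson distribution

Consider the Conway–Maxwell–Poisson law

$$
\Pr(X=x)\propto e^{\xi x}(x!)^{-\gamma},\qquad x=0,1,\dots,\quad\gamma>0,
$$

with the canonical link. It is the Poisson law when $\gamma=1$. Set all thresholds to zero, as for a detector that reports whether any photon arrived. This family is discrete, so (A1) does not apply. Appendix F shows that the conclusions of Theorem 1 still hold, with $\mathcal G=(0,\infty)$ and the thresholds held at zero.

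## 5. Conclusion

Among smooth multiparameter GLMs observed through thresholds, only the Gaussian linear model has the property that nonsingular information always implies identifiability. In every other family the number of indistinguishable parameters is unbounded over designs, whatever the link. Consistency of the global MLE thus requires a separate condition, such as that of Remark 2. We have treated only one discrete family, and the classification of discrete families under general links remains open.

## Appendix A. A Differential Equation for the Kernel

On $\mathcal D$, define

$$
q(\tau,p,\gamma)=f(\tau;\xi,\gamma)\ \text{ where }F(\tau;\xi,\gamma)=p,\qquad\quad\Omega=(\log q)_{\tau p}.
$$

For fixed $\tau$, the section $\mathcal D_\tau$ is homeomorphic to $\mathcal H$, and so is connected. By the implicit function theorem, $\Lambda$, $q$ and all their derivatives are analytic in $(p,\gamma)\in\mathcal D_\tau$.

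**Lemma 1.** *We have $q=-\Lambda_\tau/\Lambda_p$ and*

$$
(\log q)_{\tau\tau}+q_{\tau p}+q\,\Omega+q\,q_{pp}=(\log h)''(\tau)+\gamma^TS''(\tau). \tag{4}
$$

*Moreover, for fixed $\gamma$, the following hold on every nonempty open set of pairs $(\tau,p)$.*

- *(i) If $u\ne0$, then $u^T\nabla_\gamma q$ is not identically zero.*
- *(ii) The functions $1$, $\Lambda$ and the $d-1$ components of $\nabla_\gamma\Lambda$ are linearly independent.*

*Proof.* In the coordinates $(\tau,p,\gamma)$, differentiation in $\tau$ at fixed $(\xi,\gamma)$ is $D=\partial_\tau+q\,\partial_p$. The identity $D\Lambda=0$ gives the first claim. By (1),

$$
D\log q=(\log q)_\tau+q_p=\xi+(\log h)'+\gamma^TS'. \tag{5}
$$

Applying $D$ again gives (4).

If $u^T\nabla_\gamma q$ vanishes on an open set, differentiate (4) in the direction $u$. This gives $u^TS''=0$ on an interval, so $u=0$ by (A1). This proves (i).

If $u^T\nabla_\gamma\Lambda=c_0+c_1\Lambda$, then $q=-\Lambda_\tau/\Lambda_p$ gives $u^T\nabla_\gamma\log q=c_1-c_1=0$. Hence $u=0$. Since $\Lambda_p\ne0$, also $c_0=c_1=0$. This proves (ii). ∎

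## Appendix B. Proof of Proposition 2

We use three lemmas. The first is the main step.

**Lemma 2.** *If $\Lambda$ has finite rank on a box $U\times\mathcal G$, then $\Omega=0$ on that box.*

*Proof.* **Step 1: continuation to a compact Riemann surface.** Choose a basis $\lambda_1,\dots,\lambda_L$ among the functions $\Lambda^\gamma|_U$, and write $\Lambda=\sum_l\lambda_l(\tau,p)\psi_l(\gamma)$. Evaluating at $L$ suitable points of $U$ shows that the $\psi_l$ are analytic. By Lemma 1,

$$
q=\frac AM,\qquad A=-\sum_l(\lambda_l)_\tau\,\psi_l,\qquad M=\sum_l(\lambda_l)_p\,\psi_l. \tag{6}
$$

The complex polynomials that vanish on $\{(\psi(\gamma),\gamma):\gamma\in\mathcal G\}$ form a prime ideal, because a product of nonzero analytic functions on $\mathcal G$ is nonzero. Their common zero set $Z\subset\mathbb C^{L+d-1}$ is therefore irreducible.

Fix distinct $\gamma^0,\gamma^1\in\mathcal G$. Any two points of an irreducible complex variety lie on an irreducible algebraic curve contained in it [16, §6, Lemma]. Take such a curve in $Z$ through the points corresponding to $\gamma^0$ and $\gamma^1$, and let $C$ be the normalization of its projective closure. Then $C$ is a compact connected Riemann surface, on which the coordinates $\psi,\gamma$ are meromorphic. Let $E$ be the finite set of their poles.

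For each $(\tau,p)\in U$, formula (6) now defines a meromorphic function $q$ on $C$. Neither $A$ nor $M$ is identically zero, since $\Lambda_\tau\Lambda_p\ne0$ at $\gamma^0$. After multiplication by a power of $AM$, equation (4) is a polynomial identity in $(\psi,\gamma)$. It therefore holds on $Z$, and (4) holds on $C$. From now on functions may be complex-valued, while $\tau$ and $p$ remain real.

**Step 2: $\Omega$ is constant on $C$.** The number of points in $E\cup\{AM=0\}$ is a bounded function of $(\tau,p)$. By Rouché's theorem it is lower semicontinuous. It is thus locally constant on a dense open set $U^0\subset U$.

Work near a point of $U^0$, and surround the points of $E\cup\{AM=0\}$ by small disjoint discs. As $(\tau,p)$ varies, each disc continues to contain exactly one of these points, and none lies outside the discs. In a local coordinate $t$ on a disc,

$$
q=(t-t_0(\tau,p))^e\,W(\tau,p,t),
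$$

with $W$ holomorphic and zero-free in $t$. The integer $e$ is constant by the argument principle. The functions $t_0$ and $W$ are smooth in $(\tau,p)$ by the residue theorem and Cauchy's formula.

If the disc meets $E$, then $t_0$ is constant. Otherwise the right side of (4) is holomorphic in the disc. Put $s=t-t_0$ and compare poles in (4).

- If $e\ge1$, the first term is $-e\,(t_0)_\tau^2\,s^{-2}+O(s^{-1})$ and the others are $O(s^{-1})$. Hence $(t_0)_\tau\equiv0$.
- If $e\le-1$, then $qq_{pp}=e(e-1)(t_0)_p^2W^2s^{2e-2}+O(s^{2e-1})$ and the other terms are $O(s^{e-2})$. Hence $(t_0)_p\equiv0$.

In every disc, therefore, either $e=0$ or $t_0$ depends on at most one of $\tau$ and $p$. So $\Omega=(\log W)_{\tau p}$ has no pole there. Being holomorphic on the compact surface $C$, the function $\Omega$ is constant on $C$ and equals $\Omega(\tau,p,\gamma^0)$.

**Step 3: expansion at a pole.** Suppose, for a contradiction, that $\Omega$ has no zero on some small rectangle in $U^0$.

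The function $q$ has a pole at some point of $E$. Otherwise (4) would show that $\gamma^TS''(\tau)$ has no pole on $C$ and is constant there. This would give $(\gamma^0-\gamma^1)^TS''=0$ on an interval, contrary to (A1).

At such a point write $q=t^{-\nu}W$, with $\nu\ge1$. By Step 2, $\log(W/W|_{t=0})$ has zero mixed derivative in $(\tau,p)$. Consequently, for a fixed $p_0$,

$$
q=t^{-\nu}R(\tau,t)\,b(\tau,p)\,Q(p,t),\qquad Q(p,0)=Q(p_0,t)=1.
$$

Here $R$, $b$ and $Q$ have no zeros, $R$ and $Q$ are holomorphic in $t$, and $\Omega=(\log b)_{\tau p}$. Any smooth nonvanishing function of $\tau$ may be moved between $R$ and $b$.

Write $Q=1+u(p)t^j+O(t^{j+1})$, with $j\in[1:\nu]$ as large as possible. If $j<\nu$, then $u$ is nonconstant, because $u\not\equiv0$ and $u(p_0)=0$.

Multiplying (4) by $t^{2\nu}/R^2$ shows that

$$
bQ(bQ)_{pp}+\frac{t^\nu}{R}\Big[(bQ)_{\tau p}+bQ\,\Omega+\frac{R_\tau}{R}(bQ)_p\Big]+O(t^{2\nu})
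$$

does not depend on $p$. The coefficients of $t^0$ and $t^j$ give

$$
b\,b_{pp}=\kappa, \tag{7}
$$

$$
b(bu)_{pp}+\kappa u+\delta\,(b_{\tau p}+b\,\Omega+\rho\,b_p)=c. \tag{8}
$$

The functions $\kappa,\delta,\rho,c$ are smooth and depend only on $\tau$. We have $\delta=1/R(\tau,0)$ if $j=\nu$, and $\delta=0$ otherwise. Thus

$$
\text{either }\delta\text{ has no zero, or }u\text{ is nonconstant.} \tag{9}
$$

**Step 4: (7)–(9) are incompatible.** After shrinking the interval of $\tau$, one of two cases holds.

*Case 1: $\kappa\equiv0$.* Then $b$ is affine in $p$. Since $\Omega\ne0$, we may shrink the interval of $\tau$ again and normalize so that $b=p-m(\tau)$. Then $\Omega=m_\tau/b^2$, so $m_\tau\ne0$. Equation (8) becomes $(b^2u_p)_p=c-\delta\rho-\delta m_\tau/b$. Hence

$$
u_p=\frac{c_0(\tau)+c_1(\tau)\,b-\delta m_\tau\log b}{b^2}.
$$

The left side does not depend on $\tau$. Choose $\tau_1,\tau_2$ with $m(\tau_1)\ne m(\tau_2)$. Continue the two resulting expressions in complex $p$ along a polygonal path that ends at $m(\tau_1)$ and avoids $m(\tau_2)$. The second expression stays bounded, so the first does too. This forces $c_0=c_1=\delta=0$ at $\tau_1$. Then $u$ is constant and $\delta$ has a zero, contrary to (9).

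*Case 2: $\kappa$ has no zero.* Normalize so that $\kappa=-1$, and put

$$
z=-b_p,\qquad v=b_\tau/b.
$$

By (7), $bz_p=1$. So the operator $b\,\partial_p$, which we denote by a prime, acts on holomorphic functions of $z$ as $d/dz$. Direct differentiation gives

$$
b\,\Omega=v',\qquad z_\tau=-b_{\tau p}=zv-v',\qquad \mathcal Ay:=b(by)_{pp}-y=y''-zy'-2y.
$$

The $\tau$-derivative of (7), and equation (8), now read

$$
\mathcal Av=0,\qquad\mathcal Au=c-\delta(2v'-zv-\rho z).
$$

Integration by parts shows that the entire functions

$$
y_\pm(z)=\int_0^\infty s\,e^{\pm zs-s^2/2}\,ds
$$

solve $\mathcal Ay=0$. As $z\to+\infty$,

$$
y_+\sim\sqrt{2\pi}\,z\,e^{z^2/2},\quad zy_+-y_+'\sim-\sqrt{2\pi}\,e^{z^2/2},\quad y_-\sim z^{-2},\quad y_-'\sim-2z^{-3}. \tag{10}
$$

In particular they form a basis of solutions. Also $\mathcal A1=-2$, $\mathcal Az=-3z$ and $\mathcal A(zv)=2v'-zv$. Therefore

$$
v=v_+y_++v_-y_-,\qquad u=G(\tau,z):=-\frac c2-\delta\Big(zv+\frac{\rho z}3\Big)+a_+y_++a_-y_-,
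$$

with coefficients $v_\pm,a_\pm$ that are smooth functions of $\tau$.

Since $\Omega\ne0$, after shrinking the interval of $\tau$ one of $v_\pm$ has no zero. We take it to be $v_+$. In the other case the same argument applies with $z\to-\infty$.

Because $u$ depends only on $p$,

$$
G_\tau+(zv-v')\,G_z=0. \tag{11}
$$

For each $\tau$, this is an identity between entire functions of $z$ that holds on an arc. It thus holds for all $z$. Let $z\to+\infty$. By (10), $|zv-v'|$ has exact order $e^{z^2/2}$, and $G_\tau=O(z^2e^{z^2/2})$. Hence $G_z=O(z^2)$, and $G$ grows at most polynomially. But

$$
G=(a_+-\delta v_+z)\,y_++O(z),
$$

so $\delta=a_+=0$ for every $\tau$ in the interval.

It follows that $G=-c/2+a_-y_-$ and $G_\tau=O(1)$. Now (11) gives $a_-y_-'=O(e^{-z^2/2})$, so $a_-=0$ by (10). Thus $\delta=0$ and $u$ is constant, again contrary to (9).

We conclude that $\Omega(\cdot,\cdot,\gamma^0)$ vanishes on $U^0$, and by continuity on $U$. The point $\gamma^0\in\mathcal G$ was arbitrary. ∎

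The next lemma is a version of the Dynkin–Ferguson characterization [13]. We give a short direct proof.

**Lemma 3.** *If $\Omega=0$ on $\mathcal D$, then the family is Gaussian or, up to shift and reflection, the two-parameter gamma family.*

*Proof.* Fix $\gamma$. Let $\mu(\xi)$ be the mean, $H=\log h+\gamma^TS$, and $K=-F_\xi/f>0$. We have $q_p=f_\xi/F_\xi=\partial_\tau\log|F_\xi|$. So (5) gives $(\log q)_\tau=-\partial_\tau\log K$, with the last derivative taken at fixed $\xi$.

By hypothesis this quantity does not depend on $p$, or equivalently on $\xi$. Thus $K=K_0(\tau)/c(\xi)$. The identity $\partial_\tau(Kf)=(\mu-\tau)f$ becomes

$$
K_0'+(\xi+H')K_0=c(\xi)(\mu(\xi)-\tau).
$$

Subtracting this equation at two values of $\xi$ shows that $K_0$ is affine. Then $H'K_0$ is affine too. Note also that $Kf=-F_\xi$ tends to zero at both ends of $\mathcal X$.

If $K_0$ is constant, then $H\in\operatorname{span}(1,x,x^2)$, and the boundary condition forces $\mathcal X=\mathbb R$. Otherwise $K_0$ is proportional to $|x-x_0|$ for some $x_0\notin\mathcal X$, and $H\in\operatorname{span}(1,x,\log|x-x_0|)$. The boundary condition then forces $\mathcal X$ to be a half-line with endpoint $x_0$.

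Which alternative holds is determined by $\mathcal X$, so it is the same for all $\gamma$. Hence $\log h$ and every component of $S$ lie in the stated span. By (A1), $d=2$, and the claim follows. ∎

**Lemma 4.** *For the gamma family and any link, $\Lambda$ has infinite rank on every box.*

*Proof.* Shifts and reflections preserve the rank, so let $\mathcal X=(0,\infty)$. The shape $a$ is a nonconstant affine function of $\gamma$. Let $x_a(p)$ be the quantile function at unit rate. Then

$$
\tau q=x_a^ae^{-x_a}/\Gamma(a),\qquad\tau q_p=a-x_a(p).
$$

Suppose that (6) holds on a box, and fix $\tau$. For all $a$ in an interval, $x_a$ then lies in the field generated over $\mathbb R$ by $4L$ analytic functions of $p$, namely $(\lambda_l)_\tau$, $(\lambda_l)_p$, $(\lambda_l)_{\tau p}$ and $(\lambda_l)_{pp}$. Any $4L+1$ of the functions $x_a$ therefore satisfy a nontrivial polynomial relation. By analyticity the relation holds on $(0,1)$.

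Choose the shapes so that their reciprocals are linearly independent over $\mathbb Q$. As $p\downarrow0$, we have $x_a(p)\sim(\Gamma(a+1)p)^{1/a}$. Distinct monomials thus have distinct orders in $p$, and the term of lowest order cannot cancel. This is a contradiction. ∎

We can now prove Proposition 2. If $\Omega\equiv0$, Lemmas 3 and 4 allow $I_0=\mathcal X$. Otherwise, by continuity, there is an interval $I_0$ such that $\Omega$ is not identically zero on $\mathcal D_\tau$ for any $\tau\in I_0$. By analyticity, $\Omega$ vanishes on no open subset of such a section. Lemma 2 then excludes finite rank on every box over $I_0$. ∎

## Appendix C. Proof of Theorem 1

By Proposition 2, there is a box $U\times\mathcal G$ of infinite rank with $\gamma_0\in\mathcal G$. Start from any $\gamma_1\in\mathcal G$ and apply Lemma 1(ii). Infinite rank lets us choose $\gamma_2,\dots,\gamma_N$ successively so that the $k=N+d$ functions

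$$
1,\quad\Lambda^{\gamma_1},\dots,\Lambda^{\gamma_N},\quad\nabla_\gamma\Lambda(\cdot,\cdot,\gamma_1)
$$

are linearly independent on $U$. Fix $k$ points $(\tau_i,p_i)\in U$ at which their evaluation matrix is invertible.

With these points fixed, the determinant is a nonzero analytic function $\Delta(\gamma_1,\dots,\gamma_N)$ on $\mathcal G^N$. Hence almost every tuple of parameters $\theta_j=(\alpha_j,\beta_j,\gamma_j)$ has two properties: $\Delta$ is nonzero at every permutation of $(\gamma_1,\dots,\gamma_N)$, and $\beta_1,\dots,\beta_N$ form a basis of $\mathbb R^N$. For such a tuple, define $w_i\in\mathbb R^N$ by

$$
\alpha_j+w_i^T\beta_j=\Lambda(\tau_i,p_i,\gamma_j),\qquad j\in[1:N]. \tag{12}
$$

1) By (12), $\theta_j\in\Theta$ and $P_i(\theta_j)=p_i$ for all $i,j$. Moreover, $(1,w_i)$ is the image of $(1,\Lambda^{\gamma_1},\dots,\Lambda^{\gamma_N})(\tau_i,p_i)$ under one invertible linear map. Proposition 1 and the condition on $\Delta$ show that each $\mathbf J_k(\theta_j)$ is positive definite. Under periodic repetition, $\mathbf J_n/n\to\mathbf J_k/k$.

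2) The map $P=(P_1,\dots,P_k)$ is thus a local diffeomorphism at every $\theta_j$. Let $\hat p_i$ be the fraction of ones among the $n_i$ observations at the $i$th design point. Almost surely $\hat p\to(p_1,\dots,p_k)$. For large $n$, the equation $P(\theta)=\hat p$ therefore has a solution near each $\theta_j$, converging to it. Every such solution maximizes each summand of the log-likelihood

$$
\sum_{i=1}^kn_i\big[\hat p_i\log P_i+(1-\hat p_i)\log(1-P_i)\big].
$$

3) The map $P$ depends smoothly on the design. After a small perturbation, the implicit function theorem gives a solution of $P(\theta)=P(\theta_1)$ near each $\theta_j$, at which the Jacobian of $P$ is still invertible. Statements 1 and 2 follow as before. ∎

## Appendix D. Proof of Theorem 2

**(c) implies (b).** This is the classical substitution [4–6]. The coordinates

$$
\Big(\frac{\alpha-c(\sigma)}{a(\sigma)\sigma},\ \frac{\beta}{a(\sigma)\sigma},\ \frac1\sigma\Big)
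$$

range over $\mathbb R^{r+1}\times(0,\infty)$, and $\Phi^{-1}(P_i)$ is linear in them. Both $\Phi$ and $1-\Phi$ are log-concave.

**(b) implies (a).** The maximizers of the expected log-likelihood under $\theta$ are exactly $\theta$ and its aliases. By concavity they form a connected set. If $\mathbf J_n(\theta)$ is positive definite, then $(P_1,\dots,P_n)$ is injective near $\theta$. So $\theta$ is isolated in this connected set, and is its only point.

**(a) implies (c).** By Theorem 1, (a) forces the family to be Gaussian, and so $d=2$. It therefore suffices to derive (c) when $d=2$ and (a) holds for designs with three points and one covariate. This also proves the last assertion of the theorem.

Take a box $U\times\mathcal G$ on which $q_\gamma$ has no zero. By Lemma 1(i), such boxes exist over every interval of thresholds. Fix distinct $\gamma,\gamma'\in\mathcal G$. The map $(\Lambda^\gamma,\Lambda^{\gamma'}):U\to\mathbb R^2$ has Jacobian determinant

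$$
\Lambda_p^\gamma\,\Lambda_p^{\gamma'}\,\big[q(\tau,p,\gamma')-q(\tau,p,\gamma)\big]\ne0,
$$

so it gives local coordinates on $U$.

Take three distinct nearby points $(\tau_i,p_i)$ that are collinear in these coordinates. Their coordinates can be written as $(\alpha+\beta w_i,\ \alpha'+\beta'w_i)$ with distinct $w_i$. For the design $(w_i,\tau_i)$, the parameters $(\alpha,\beta,\gamma)$ and $(\alpha',\beta',\gamma')$ are aliases. Hence $\mathbf J_3(\alpha,\beta,\gamma)$ is singular. By Proposition 1, the three values $\Lambda_\gamma(\tau_i,p_i,\gamma)$ are an affine function of $w_i$.

Thus $\Lambda_\gamma(\cdot,\cdot,\gamma)$ is affine on every short segment in these coordinates, and so is locally an affine function of $(\Lambda^\gamma,\Lambda^{\gamma'})$. By Lemma 1(ii), the coefficient of $\Lambda^{\gamma'}$ is nonzero. Locally, therefore,

$$
\Lambda^{\gamma'}\in\operatorname{span}\big(1,\ \Lambda^\gamma,\ \Lambda_\gamma(\cdot,\cdot,\gamma)\big). \tag{13}
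$$

The same lemma makes the coefficients unique, so (13) holds on the connected set $U$. The rank on the box is at most three, and Proposition 2 shows that the family is Gaussian.

It remains to determine the link. Regard $g$ as a function of $(\mu,\sigma)$ and put $z=\Phi^{-1}(p)$, so that $\Lambda=g(\tau-\sigma z,\sigma)$. By (13), for any three distinct values $\sigma_j$ in the box, some nontrivial combination $\sum_jc_j\,g(\tau-\sigma_jz,\sigma_j)$ is constant. Its second derivatives in $(\tau,z)$ give

$$
\sum_{j=1}^3c_j\,\sigma_j^l\,g_{\mu\mu}(\tau-\sigma_jz,\sigma_j)=0,\qquad l=0,1,2.
$$

The Vandermonde matrix is invertible, so $g_{\mu\mu}(\cdot,\sigma_j)$ vanishes on an interval, and hence identically, for at least one $j$. It therefore vanishes for all but at most two values of $\sigma$ in the box. By analyticity, $g_{\mu\mu}\equiv0$. ∎

## Appendix E. The FIM in the Gamma Example

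Let $G_\gamma$ be the gamma distribution function at unit rate, and fix $\theta\in\Theta_0$. The bit probability at threshold $\tau$ is $P=G_\gamma(x(\tau))$, where

$$
x(\tau)=-(\alpha+\beta)\tau+\beta\log(1+\tau).
$$

The limiting FIM is $\int_1^2\nabla P\,\nabla P^T/(P(1-P))\,d\tau$. Put $H=\partial_\gamma G_\gamma/G_\gamma'$. Since $\tau$ and $\log(1+\tau)$ are linearly independent, a null vector of this matrix would give

$$
H(x(\tau))=c_1\tau+c_2\log(1+\tau)\qquad\text{on }[1,2].
$$

We have $x(0)=0$, and $x>0$ on $[1,2]$. Let $\tau_0$ be the largest zero of $x$ in $[0,1)$. The identity extends analytically to $(\tau_0,2]$. So $H(x(\tau))/x(\tau)$ agrees there with a function that is meromorphic at $\tau_0$.

However, the series for $G_\gamma$ gives $H(x)\sim\gamma^{-1}x\log x$ as $x\downarrow0$. The ratio thus diverges logarithmically at $\tau_0$, which a meromorphic function cannot do. Hence there is no null vector. ∎

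## Appendix F. The Kernel in the Dispersed Poisson Example

With the threshold fixed at zero, the analytic kernel $\Lambda(p,\gamma)=\xi$ is defined on $(0,1)\times(0,\infty)$ by

$$
\frac{1-p}p=\sum_{x\ge1}e^{\xi x}(x!)^{-\gamma}.
$$

Put $\xi=sa$ and $\gamma=sb$, with $0<a<b\log3$. The largest summand has $x\in\{1,2\}$. As $s\to\infty$, the logarithm of the sum divided by $s$ therefore tends to $\max\{a,\,2a-b\log2\}$. By monotonicity in $\xi$, for $(u,b)$ near $(\log2,1)$,

$$
\frac1s\,\Lambda\Big(\frac1{1+e^{su}},\,sb\Big)\longrightarrow\min\Big\{u,\ \frac{u+b\log2}2\Big\}.
$$

For distinct $b$, these limits have corners at distinct values of $u$, so they are linearly independent. The limit kernel has nonzero minors of every order, and hence so does $\Lambda$. Thus $\Lambda$ has infinite rank.

If $1,\Lambda,\Lambda_\gamma$ were linearly dependent functions of $p$ for every $\gamma$, then $\Lambda_\gamma=c_0(\gamma)+c_1(\gamma)\Lambda$ with continuous coefficients. Solving this equation would give rank at most two. So these functions are independent for some $\gamma_1$. Appendix C needs only this fact, infinite rank and analyticity, and it applies with $U=(0,1)$ and $\mathcal G=(0,\infty)$. ∎
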